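\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\title{On the Analysis of a Multipartite Entanglement Switch\\
via a Single Drift Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quantum switch that receives Bell pairs over $k$ identical links, according to
independent Poisson processes, and combines them as soon as $n\le k$ different links hold one each.
Memory is unlimited and there is no decoherence. Nain, Vardoyan, Guha and Towsley proved that this
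system is stable exactly when $k>n$, and found its capacity and its mean memory occupancy. We give
a short proof of all three results. It rests on one quadratic function whose drift is the same
affine function of the number of stored qubits at every state, including the boundary states.
Beyond basic Markov chain theory, only Foster's theorem is quoted. The same function shows that,
for $k>n$, the stationary occupancy has finite moments of all orders, which proves a conjecture of
those authors on the second moment. It also gives the stability region when the links have unequal
rates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conference key agreement, quantum secret sharing and distributed sensing all consume entangled
states shared by several distant users. A quantum switch can supply such states by collecting
two-party entanglement from each user and fusing it. Because the raw entanglement arrives at random
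times, some of it has to wait in memory. A designer therefore needs to know whether the backlog
stays under control, how large it is, and how fast the switch delivers.

These are queueing questions, and they can be posed without any physics. Each of $k$ clients sends
parts to a server according to its own independent Poisson process of rate $\mu$. The server has
unlimited storage. Whenever it holds parts from $n$ different clients, where $2\le n\le k$, it
instantly uses one part from each of them in an assembly. The assembly succeeds with probability
$q$, and the parts are consumed in either case.

The main theorem of Nain, Vardoyan, Guha and Towsley \cite{NVGT20}, who treat $3\le n\le k$,
consists of three statements. We prove them for all $2\le n\le k$:
\begin{itemize}
\item[-] a stable system completes successful assemblies at rate (Section~\ref{sec:capacity})
\[
\frac{q\mu k}{n};
\]
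\item[-] the mean number of parts that a stable system stores in steady state is finite and equals
(Section~\ref{sec:mean})
\[
\frac{k(n-1)}{2(k-n)};
\]
\item[-] stability holds if $k>n$ and fails if $k=n$ (Section~\ref{sec:stability}).
\end{itemize}

The idea is as follows. Let $x_i$ be the queue lengths, let $|\vect x|$ be their sum, and put
$V(\vect x)=n\sum_i x_i^2-|\vect x|^2$. An assembly does not change $V$, so the drift of $V$ can be
computed as if parts only arrived and never left. The expected change per arrival is then
\[
n-1-\frac{2(k-n)}{k}\,|\vect x| .
\]
For $k>n$ this is at most $-1$ outside a finite set, which gives stability. Its steady-state
average is zero, which gives the mean.

Sections~\ref{sec:background} and~\ref{sec:related} describe the physical setting and earlier work.
Section~\ref{sec:model} defines the Markov chain and proves the two lemmas from which
Sections~\ref{sec:capacity}--\ref{sec:stability} deduce the three statements. We conclude in
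Section~\ref{sec:conclusion}. Two by-products, which the main proof does not use, are the
finiteness of all moments when $k>n$ (Section~\ref{sec:moments}) and the stability region for links
of unequal rates (Appendix~\ref{app:unequal}).

\section{Background}
\label{sec:background}

In the quantum setting, a part is a Bell pair: an entangled state of two qubits, one held by a user
and one by the switch. An assembly is an entanglement swap. The switch jointly measures its halves
of $n$ Bell pairs that belong to different users and, with probability $q$, leaves those users with
an $n$-qubit Greenberger--Horne--Zeilinger state. As in \cite{NVGT20}, stored qubits never degrade
and every group of $n$ users always wants such a state, so the switch swaps whenever it can. Its
long-run rate of successful swaps is called its \emph{capacity}.

\section{Related Work}
\label{sec:related}

The model is a relative of the assembly-like queues of Harrison \cite{Harrison73}. Its capacity and
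mean occupancy were first computed in \cite{VGNT19}, under stability and moment assumptions. The
unconditional results are due to \cite{NVGT20}, and we know of no other proof of them for general
$n$. For $n=3$, the follow-up \cite{NVGT22} solves a boundary value problem and obtains further
quantities, including the variance of the occupancy.

The stability proof in \cite{NVGT20} observes the chain only when $n-1$ queues are nonempty. It
finds the transition law of this embedded chain by counting lattice paths, and evaluates its drift
through recursions for multinomial sums. Finiteness of the mean is proved for the embedded chain
with a theorem of Tweedie \cite{Tweedie83} and then transferred to the original chain. Instability
comes from a criterion of Sennott \cite{Sennott85}. The value of the mean is found from two linear
equations, after term-by-term estimates of two truncation errors. Our proof needs no embedded
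chain, path counting, nonergodicity criterion or error estimates.

The function $V$ nevertheless owes much to \cite{NVGT20}. It is a linear combination of
$\sum_i x_i^2$ and $|\vect x|^2$, the two test functions behind those linear equations. Moreover,
the functions applied there to the embedded chain are
\[
\sum_i x_i^2-\frac{2(1-\alpha)}{n-2}\sum_{i<j}x_ix_j,\qquad 0<\alpha<\frac1{n-1},
\]
and $V/(n-1)$ is the excluded endpoint $\alpha=1/(n-1)$. Our observation is that at this endpoint
the \emph{original} chain has the same drift formula on the boundary as in the interior. In
particular, Foster's theorem applies to it directly, contrary to the assessment in
\cite[Section~3]{NVGT20}.

The switch is also a stochastic matching model on the complete $n$-uniform hypergraph. Allowing
unequal rates, Rahme and Moyal \cite{RM21} show that stability requires each link to carry less
than a fraction $1/n$ of the total rate, and that this is sufficient for $n=3$. Mathieu
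\cite{Mathieu26} and Nguyen and Bu\v{s}i\'c \cite{NB26} characterize the hypergraph models that
\emph{some} policy can stabilize. Mathieu deduces that the $1/n$ condition characterizes
stabilizability for every $n$, using a policy that may postpone swaps. That does not give the
stability of the chain studied here. The version for immediate swaps, conjectured in
\cite{Rahme21}, is described in \cite{Mathieu26} as open in general, and
Appendix~\ref{app:unequal} proves it.

The general tools that we use are classical. Setting the stationary drift of a quadratic function
to zero goes back at least to Kingman \cite{Kingman62}. Fitting the quadratic to the geometry of
the system is central to the heavy-traffic drift method; see \cite{MS16}. Both parts of
Lemma~\ref{lem:balance} are standard (see \cite{Tweedie83,GZ08} for the bound and \cite{BB03} for
the truncation argument), and we include their proof for completeness.

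\section{The Model \& Preliminaries}
\label{sec:model}

\subsection{The Model}

Throughout, $2\le n\le k$ and $\N=\{0,1,\dots\}$. We write $\vect e_l$ for the $l$th unit vector,
$\vect 0$ and $\vect 1$ for the all-zero and all-one vectors, $|\vect x|$ for the sum of the
entries of $\vect x$, and $\ind_A$ for the indicator of $A$.

We use the Markov chain of \cite{NVGT20}. At most $n-1$ links hold Bell pairs at any time, so the
state is a vector $\vect x\in\N^{n-1}$ whose positive entries are the queue lengths of these links.
Let $R_j$ be the set of states with exactly $j$ zero entries. The chain $X=\{\vect X_t\}_{t\ge0}$
takes one step each time a Bell pair is generated. From $\vect x\in R_j$, $0\le j\le n-1$, it moves
to
\begin{equation}
\label{eq:transitions}
\begin{cases}
\vect x+\vect e_l & \text{with probability } \frac1k, \text{ for each $l$ with } x_l\ge1,\\[3pt]
\vect x+\vect e_l & \text{with probability } \frac{k-n+1+j}{kj}, \text{ for each $l$ with } x_l=0,\\[3pt]
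\vect x-\vect 1 & \text{with probability } \frac{k-n+1}{k}, \text{ if } j=0.
\end{cases}
\end{equation}
The last move is a \emph{swap}. The chain is irreducible: it can climb from $\vect 0$ to any state,
and from any state it can climb to a multiple of $\vect 1$ and descend to $\vect 0$ by swaps.

We call $X$ \emph{stable} if it is positive recurrent.\footnote{The chain $X$ is called aperiodic
in \cite{NVGT20}, but every step increases $|\vect X_t|$ by $1$ modulo $n$. This does not affect
the three statements, and we never use aperiodicity.} It then has a unique stationary distribution
$\pi$, which is positive at every state, and $\vect Q$ denotes a random vector with law $\pi$. The
continuous-time system makes the jumps of $X$ at the constant rate $k\mu$. It is therefore ergodic
exactly when $X$ is stable, with the same stationary distribution. Its mean occupancy is
$\E[|\vect Q|]$ and its capacity is
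\begin{equation}
\label{eq:defC}
C=q\,k\mu\,\sigma,\qquad\text{where}\quad \sigma:=\frac{k-n+1}{k}\,\pi(R_0)
\end{equation}
is the stationary probability that a step is a swap.

\subsection{Preliminaries}

The \emph{drift} of a function $f$ is
$\Delta f(\vect x):=\E[f(\vect X_1)-f(\vect X_0)\mid \vect X_0=\vect x]$. The next two results hold
for any irreducible chain $X$ on a countable set in which each state has finitely many successors.

\begin{theorem}[{Foster \cite{Foster53}; see \cite[Chapter~5, Theorem~1.1]{Bremaud99}}]
\label{thm:foster}
If some function $f\ge0$ satisfies $\Delta f\le-1$ outside a finite set of states, then $X$ is
stable.
\end{theorem}

\begin{lemma}[Stationary Drift]
\label{lem:balance}
Suppose that $X$ is stable and that $\vect X_0$ has law $\pi$. Let $f\ge0$ be a function of the
state, and put $Z=f(\vect X_1)-f(\vect X_0)$.
\begin{itemize}
\item[(a)] If $\E[|Z|]<\infty$, then $\E[\Delta f(\vect Q)]=\E[Z]=0$.
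\item[(b)] If $\Delta f\le b-g$ for a constant $b\ge0$ and a function $g\ge0$, then
$\E[g(\vect Q)]\le b$.
\end{itemize}
\end{lemma}

\begin{proof}
For $T>0$, the variable $Z_T=\min\{f(\vect X_1),T\}-\min\{f(\vect X_0),T\}$ is a difference of two
bounded variables with the same law, so $\E[Z_T]=0$. Since $|Z_T|\le|Z|$ and $Z_T\to Z$ as
$T\to\infty$, dominated convergence gives (a).

For (b), note that $Z_T\le Z$ if $f(\vect X_0)<T$, and $Z_T\le0$ otherwise. Hence
$\E[Z_T\mid\vect X_0=\vect x]\le b-g(\vect x)\ind_{\{f(\vect x)<T\}}$. Averaging over $\pi$ gives
$\E[g(\vect Q)\ind_{\{f(\vect Q)<T\}}]\le b$, and (b) follows by monotone convergence.
\end{proof}

We now return to the chain \eqref{eq:transitions} and define
\begin{equation}
\label{eq:V}
V(\vect x):=n\sum_i x_i^2-|\vect x|^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $|\vect x|^2\le(n-1)\sum_i x_i^2$, so that
\begin{equation}
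\label{eq:positive}
V(\vect x)\ge\frac{|\vect x|^2}{n-1}\ge0 .
\end{equation}

\begin{lemma}[Drift Identity]
\label{lem:drift}
At every state $\vect x$,
\begin{equation}
\label{eq:drift}
\Delta V(\vect x)=n-1-\frac{2(k-n)}{k}\,|\vect x| ,
\end{equation}
and a step from $\vect x$ changes $V$ by at most $2n(1+|\vect x|)$ in absolute value.
\end{lemma}

\begin{proof}
Expanding the squares,
\begin{align*}
V(\vect x+\vect e_l)-V(\vect x)&=n(2x_l+1)-(2|\vect x|+1)=n-1-2|\vect x|+2nx_l,\\
V(\vect x-\vect 1)-V(\vect x)&=n(n-1-2|\vect x|)-(n-1)(n-1-2|\vect x|)=n-1-2|\vect x|.
\end{align*}
The bound on a step follows from $0\le x_l\le|\vect x|$. Every move contributes $n-1-2|\vect x|$,
and the move to $\vect x+\vect e_l$ contributes a further $2nx_l$. This extra term vanishes unless
$x_l\ge1$, in which case the move has probability $1/k$. Hence
$\Delta V(\vect x)=n-1-2|\vect x|+2n|\vect x|/k$, which is \eqref{eq:drift}.
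\end{proof}

\begin{remark}
If we append an empty queue $x_n=0$, then $V(\vect x)=\sum_{1\le i<j\le n}(x_i-x_j)^2$. A swap is
an arrival at this queue followed by the removal of one pair from each of the $n$ queues. The
removal changes none of the differences. Thus $V$ does not distinguish a swap from any other
arrival at an empty link, which is why the boundary needs no separate treatment.
\end{remark}

\section{Capacity}
\label{sec:capacity}

\begin{proposition}[Capacity]
\label{prop:capacity}
A stable chain $X$ has $\sigma=1/n$, and therefore $C=q\mu k/n$.
\end{proposition}

\begin{proof}
Take $f(\vect x)=|\vect x|$ in Lemma~\ref{lem:balance}(a). The increment $Z$ equals $1-n$ at a swap
and $1$ at any other step, so $0=\E[Z]=1-n\sigma$. Now use \eqref{eq:defC}.
\end{proof}

No other swapping rule can achieve a higher rate, since pairs arrive at rate $k\mu$ and each
attempted swap consumes $n$ of them.

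\section{Expected Number of Qubits in Memory}
\label{sec:mean}

The two hypotheses of the next proposition are equivalent. This is shown in
Section~\ref{sec:stability}, which does not rely on the present section.

\begin{proposition}[Expected Number of Stored Qubits]
\label{prop:mean}
If $X$ is stable and $k>n$, then
\[
\E[|\vect Q|]=\frac{k(n-1)}{2(k-n)} .
\]
\end{proposition}

\begin{proof}
Take $f=V$ in Lemma~\ref{lem:balance}. By \eqref{eq:drift} and part (b), $\E[|\vect Q|]<\infty$.
By Lemma~\ref{lem:drift}, $\E[|Z|]\le 2n(1+\E[|\vect Q|])<\infty$. So part (a) applies and gives
\[
0=\E[\Delta V(\vect Q)]=n-1-\frac{2(k-n)}{k}\,\E[|\vect Q|]. \qedhere
\]
\end{proof}

\section{Stability Analysis}
\label{sec:stability}

\begin{proposition}[Stability]
\label{prop:stable}
If $k>n$, then $X$ is stable.
\end{proposition}

\begin{proof}
We have $V\ge0$, and \eqref{eq:drift} gives $\Delta V(\vect x)\le-1$ except at the finitely many
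states with $|\vect x|<kn/(2(k-n))$. Apply Theorem~\ref{thm:foster}.
\end{proof}

\begin{proposition}[Instability]
\label{prop:unstable}
If $k=n$, then $X$ is not stable.
\end{proposition}

\begin{proof}
Suppose that it is. Since $\vect 0\notin R_0$ and $\pi(\vect 0)>0$, \eqref{eq:defC} gives
$\sigma=\pi(R_0)/n<1/n$. This contradicts Proposition~\ref{prop:capacity}.
\end{proof}

The three statements of Section~\ref{sec:intro} are now proved.

\section{Finiteness of Higher Moments}
\label{sec:moments}

It is conjectured in \cite[Section~6]{NVGT20} that a stable switch has $\E[|\vect Q|^2]<\infty$.
Taking powers of $V$ proves this and more.

\begin{proposition}[Moments]
\label{prop:moments}
If $k>n$, then $\E[|\vect Q|^r]<\infty$ for every $r>0$.
\end{proposition}

\begin{proof}
Fix an integer $m\ge2$, and let $Z=V(\vect X_1)-V(\vect X_0)$. By the binomial theorem,
\[
\Delta(V^m)(\vect x)=mV(\vect x)^{m-1}\Delta V(\vect x)
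+\sum_{i=2}^m\binom mi V(\vect x)^{m-i}\,\E[Z^i\mid\vect X_0=\vect x].
\]
We have $0\le V(\vect x)\le n|\vect x|^2$, and $|Z|\le2n(1+|\vect x|)$ when $\vect X_0=\vect x$.
So the sum is at most a constant times $(1+|\vect x|)^{2m-2}$. Inserting \eqref{eq:drift} in the
first term and using \eqref{eq:positive}, we obtain
\[
\Delta(V^m)(\vect x)\le-2\epsilon|\vect x|^{2m-1}+K(1+|\vect x|)^{2m-2}
\le b-\epsilon|\vect x|^{2m-1},
\qquad \epsilon:=\frac{m(k-n)}{k(n-1)^{m-1}}>0,
\]
where $K$ and $b$ are positive constants that depend only on $k$, $n$ and $m$.
Lemma~\ref{lem:balance}(b) gives $\E[|\vect Q|^{2m-1}]\le b/\epsilon$, and $m$ is arbitrary.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a switch with identical Poisson links, unlimited memory and no decoherence, the main theorem of
\cite{NVGT20} follows from two one-step computations. Counting the stored qubits gives the capacity
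and the instability at $k=n$. The identity \eqref{eq:drift} gives stability for $k>n$, together
with the finiteness and the value of the mean occupancy. For unequal links,
Appendix~\ref{app:unequal} determines the stability region and one weighted sum of the mean queue
lengths. It does not determine the individual means, and finding them is a natural next step.

\appendix

\section{Links of Unequal Rates}
\label{app:unequal}

Let link $l$ generate pairs at rate $\mu_l>0$, and put $\Lambda=\sum_{l=1}^k\mu_l$ and
$p_l=\mu_l/\Lambda$. All other assumptions are unchanged. The links now need labels, so a state is
a vector $\vect x\in\N^k$ with at most $n-1$ positive entries. At each step, link $l$ is chosen
with probability $p_l$ and $\vect e_l$ is added to the state. If the resulting vector has $n$
positive entries, a swap then subtracts $1$ from each of them.

This chain is irreducible. Every state can be reached from $\vect 0$ without a swap. To return from
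$\vect x$ to $\vect 0$, choose $n$ links that include all the nonempty ones, and give each chosen
link $l$ exactly $\max_i x_i-x_l$ new pairs. When the chain is stable, we again write $\pi$ for its
stationary law, $\vect Q$ for a vector with that law, and $\sigma$ for the stationary probability
of a swap. The capacity is $C=q\Lambda\sigma$.

\begin{proposition}[Unequal Rates]
Let $2\le n\le k$. The chain is stable if and only if $p_l<1/n$ for every $l$. In that case
$C=q\Lambda/n$ and
\begin{equation}
\label{eq:weighted}
\sum_{l=1}^k(1-np_l)\,\E[Q_l]=\frac{n-1}{2}.
\end{equation}
\end{proposition}

The necessity of the condition is due to Rahme and Moyal \cite{RM21}; we include a short proof.

\begin{proof}
Define $V$ on $\N^k$ by \eqref{eq:V}. Every state satisfies \eqref{eq:positive}, because it has at
most $n-1$ positive entries. If $\vect y$ vanishes outside a set $S$ of $n$ links, then
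$V(\vect y)=\sum_{i,j\in S,\,i<j}(y_i-y_j)^2$. So the subtraction in a swap leaves $V$ unchanged.
A step from $\vect x$ in which link $l$ is chosen therefore changes $V$ by
$V(\vect x+\vect e_l)-V(\vect x)=n-1-2|\vect x|+2nx_l$, and
\[
\Delta V(\vect x)=n-1-2\sum_{l=1}^k(1-np_l)\,x_l .
\]

Suppose that every $p_l<1/n$. Then $\Delta V(\vect x)\le n-1-c|\vect x|$ with
$c=2(1-n\max_l p_l)>0$. Theorem~\ref{thm:foster} gives stability, and Lemma~\ref{lem:balance}(b)
gives $\E[|\vect Q|]<\infty$. A step from $\vect x$ changes $V$ by at most $2n(1+|\vect x|)$, so
Lemma~\ref{lem:balance}(a) gives \eqref{eq:weighted}.

Conversely, suppose that the chain is stable. Lemma~\ref{lem:balance}(a) with
$f(\vect x)=|\vect x|$ gives $\sigma=1/n$, and hence $C=q\Lambda/n$. With $f(\vect x)=x_l$, it
shows that $p_l$ is the stationary probability of a swap that uses link $l$. If $k>n$, swaps that
avoid link $l$ have positive stationary probability, so $p_l<\sigma=1/n$. If $k=n$, every swap uses
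every link, so $p_l=1/n$ for all $l$. In that case at most one link can trigger a swap from any
given state, and none can from $\vect 0$. Thus $\sigma\le(1-\pi(\vect 0))/n<1/n$, a contradiction.
\end{proof}

\end{document}
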